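# Minimax Regret of Kernelized CVaR Bandits for Every Output Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Takemori (2022) formulated Conditional Value-at-Risk (CVaR) bandits through two kernels, one on the arms and one on the outputs. His nearly optimal regret bound requires finitely many outputs and is inversely proportional to the risk level α. For Matérn-ν kernels on $[0,1]^d$, we determine the minimax regret for **every** continuous output kernel on every compact output set. For α ≤ 1/2, our bounds match up to a factor $O(\log^5T)$ that does not depend on α, the norm bound, or the output kernel. With finitely many outputs, the optimal regret is $\widetilde\Theta((T/\alpha)^{(\nu+d)/(2\nu+d)})$, capped at $T$. With a Matérn-τ output kernel, this rate persists exactly up to $\tau=1+2\nu/d$, after which the exponent of $T$ becomes $1-\nu/(d\tau)$. With a squared exponential output kernel, the minimax regret is $\Theta(T\log\log T/\log T)$.

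## 1. Introduction

In a kernelized bandit problem, smoothness of the reward function lets a learner use observations at one arm to evaluate other arms. A risk-averse learner needs smoothness of the whole output distribution. The Probability Kernel Embedding (PKE) model of Takemori (2022) expresses this by an operator of norm at most $B$ between the Reproducing Kernel Hilbert Spaces (RKHS) of an input kernel $k$ and an output kernel $l$. For Matérn-ν input kernels, finitely many arms and finitely many outputs, his Theorem 7.2 gives CVaR regret $\widetilde O(\alpha^{-1}T^{(\nu+d)/(2\nu+d)})$. His Theorem 6.1 shows that the exponent of $T$ is optimal.

This leaves open the optimal dependence on α, and the case of continuous outputs. The second question is more than a matter of discretization. The existing analysis needs the hinge functions $y\mapsto\max(u-y,0)$ to lie in the RKHS of $l$, which fails on an interval for Matérn-τ kernels with τ ≥ 1. Yet a smoother $l$ gives a larger model, and a smooth $l$ is often necessary. For example, the noiseless environment that returns the first coordinate of the arm belongs to the model only if $\tau\ge\nu+(d-1)/2$.

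### Contributions

We introduce a modulus ω(T), defined by an extremal problem over signed measures (§3), and show that it determines the minimax regret $R^*(T)$.

(i) We give a multilevel algorithm for arbitrary output kernels and a continuum of arms (§4).

(ii) We prove a lower bound for arbitrary output kernels (§5). The two bounds give our main result, Corollary 5.2:
$$c\,T\omega(T)\le R^*(T)\le C\,T\omega(T)\log^5T .$$

(iii) We compute the modulus (§6). In Takemori's setting, the optimal power of $1/\alpha$ is $(\nu+d)/(2\nu+d)$ instead of 1. We also locate a phase transition in the smoothness of $l$, and show that sublinear regret is possible exactly when $l$ is characteristic.

(iv) For arbitrary input kernels and finitely many arms, we improve the noise factor of Takemori's Theorem 7.2 from order $1/\alpha$ to $1/\sqrt\alpha$, without assuming finitely many outputs (§7).

The proofs are in the appendix.

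## 2. Related Work

For the mean objective, Scarlett et al. (2017) proved the Matérn lower bound. Valko et al. (2013) and Li & Scarlett (2022), among others, gave nearly matching algorithms. Ma & Scarlett (2026) proved lower bounds for general kernels and closed the logarithmic gap for ν < 2.

For CVaR, Wang et al. (2023) obtained the optimal $\alpha^{-1/2}$ dependence in unstructured bandits by exploiting the small variance of the hinge function. We use the same observation. Chen (2026) sharpened their result for tabular reinforcement learning. Nguyen et al. (2021) optimize CVaR in a model with an explicit environment variable, and Margraf et al. (2026) study CVaR optimization with unknown hyperparameters. Dey et al. (2026) treat distorted objectives when the mean lies in an RKHS and the noise law is known or belongs to a known class of densities. To our knowledge, the bounds of Takemori (2022) remain the best for the PKE model, and no earlier regret rate reflects the smoothness of the output kernel.

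Several of our tools have precedents.

- Characterizing minimax risk by a modulus goes back to Donoho & Liu (1991). Polyanskiy & Wu (2019) explain it by convex duality.
- Our telescoping sum is the one used in real interpolation (Bergh & Löfström, 1976) and multilevel Monte Carlo (Giles, 2008). Jin et al. (2022) use multilevel regression to learn operators between RKHSs.
- Local polynomials were used for smooth bandits by Liu et al. (2021).
- Our rules for selecting arms adapt online sparsification and streaming coresets (Engel et al., 2004; Woodruff & Yasuda, 2022; Makarychev et al., 2023).
- The squared exponential lower bound uses moment matching as in Lepski et al. (1999).

## 3. Problem Formulation

### RKHS and Kernel Mean Embeddings

Except in §7, $\mathcal X=[0,1]^d$ and $k$ is a Matérn-ν kernel with ν > 0, $k(x,x)=1$ and feature map $\phi_k$. Its RKHS $\mathcal H_k$ consists of the restrictions of functions in the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$. The norm $\|\cdot\|_k$ is equivalent to the least Sobolev norm of an extension (Wendland, 2004, Chapter 10).

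The output set $\mathcal Y$ is compact, and after rescaling $\{0,1\}\subset\mathcal Y\subset[0,1]$. The kernel $l$ on $\mathcal Y$ is continuous and positive semidefinite, with $l(y,y)\le1$. For a finite signed measure σ, write $\sigma(f)=\int f\,d\sigma$. Its embedding $\mu_l(\sigma)=\int l(\cdot,y)\,d\sigma(y)$ has norm
$$\|\sigma\|_l=\sup_{\|f\|_l\le1}\sigma(f)\le|\sigma|(\mathcal Y).$$

### The Environment Model and the Cumulative Regret

Fix $B\ge1$. An environment is a probability kernel ρ from $\mathcal X$ to $\mathcal Y$ such that $\mu_l\circ\rho=\Theta\circ\phi_k$ for a linear map $\Theta:\mathcal H_k\to\mathcal H_l$ of norm at most $B$. In particular, for any finitely many arms $s$ and weights $a_s$,
$$\Big\|\rho(x)-\sum_sa_s\rho(s)\Big\|_l\le B\Big\|\phi_k(x)-\sum_sa_s\phi_k(s)\Big\|_k. \tag{1}$$

In round $t$, the learner plays $x_t$ and receives a fresh sample from $\rho(x_t)$. For $\alpha\in(0,1]$, let
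$$\psi_u(y)=\max(u-y,0),\qquad \mathrm{CVaR}_\alpha(P)=\max_{u\in[0,1]}\{u-P(\psi_u)/\alpha\}\in[0,1].$$
We have $P(\psi_u)=\int_0^uP(y<v)\,dv$. Hence the maximand is concave with slope at most 1, and $u$ is a maximizer whenever $P(y<u)\le\alpha\le P(y\le u)$.

For $T\ge2$, the regret and the minimax regret are
$$R(T)=\sum_{t=1}^T\Big(\sup_x\mathrm{CVaR}_\alpha(\rho(x))-\mathrm{CVaR}_\alpha(\rho(x_t))\Big),\qquad R^*(T)=\inf_{\text{algorithms}}\ \sup_\rho\ \mathbf E[R(T)].$$
The learner knows $k,l,B,\alpha$ and $T$.

### The Modulus

Let $\mathbb 1_u$ be the indicator of $\{y\in\mathcal Y:y<u\}$. For $p,b,\eta>0$, let $W(p,b,\eta)$ be the supremum of $\sigma(\psi_u)$ over $u\in[0,1]$ and signed measures σ on $\mathcal Y$ satisfying
$$\sigma(\mathcal Y)=0,\qquad|\sigma|(\mathbb 1_u)\le p,\qquad|\sigma|(\mathcal Y)\le b,\qquad\|\sigma\|_l\le\eta. \tag{2}$$
With $p(b)=\min(\alpha,b\sqrt\alpha)$, define for real $n>0$
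$$\omega(n)=\frac1\alpha\sup_{0<b\le1}W\big(p(b),\,b,\,B(nb^2)^{-\nu/d}\big). \tag{3}$$

To interpret (3), divide $\mathcal X$ into $nb^2$ cubes and give each cube $b^{-2}$ samples. The mass constraints make a perturbation σ hard to detect in one cube. The last constraint allows the model to confine the perturbation to that cube.

### Notation

Put $\theta=\nu/(2\nu+d)$, $I=\lceil\log_2(1/\alpha)\rceil$ and $\Lambda=I+2$. Unless stated otherwise, the positive constants $c,C,C_0,\dots$ depend only on $d$ and $k$.

## 4. Multilevel Algorithm for Kernelized CVaR Bandits

We write the hinge function as a sum of increments and estimate each at its own spatial resolution. An increment with large RKHS norm needs many sampling locations. It also has small amplitude, so it needs few samples at each location. The first lemma supplies the increments.

**Lemma 4.1.** Let $w>W(p,b,\eta)$ and $u\in[0,1]$. There is a function $g=f+\text{const}$, with $f\in\mathcal H_l$, such that
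$$|\psi_u-g|\le w\,(\mathbb 1_u/p+1/b)\ \text{ on }\mathcal Y,\qquad\|f\|_l\le w/\eta. \tag{4}$$

The variance of an increment is small only at arms with little mass below $u$. We therefore order the arms and predict each arm from earlier ones.

**Lemma 4.2.** Let $A\subset\mathcal X$ be a finite ordered set and $m\ge2$ an integer. There are $S\subset A$ with $|S|\le Cm^d\log m$ and weights $(a_s(x))_{s\in S}$, for $x\in A$, such that $a_s(x)=0$ unless $s$ equals or precedes $x$, and
$$\sum_sa_s(x)=1,\qquad\sum_s|a_s(x)|\le5,\qquad\Big\|\phi_k(x)-\sum_sa_s(x)\phi_k(s)\Big\|_k\le Cm^{-\nu}.$$

Fix $\delta\in(0,1)$ and large constants $C_0,C_1$. Put
$$L=\log(4T^3/\delta),\qquad H=C_1\Lambda L(\log T)^{4+d/\nu}\ge1 .$$
For a budget $n\ge2$, set
$$J=\lceil\tfrac12\log_2n\rceil,\qquad b_j=2^{j-J},\qquad p_j=p(b_j),\qquad\eta_j=B(nb_j^2)^{-\nu/d},$$
$$w=2\alpha\omega(n),\qquad\varepsilon=C_0\Lambda\omega(n),\qquad V=\varepsilon\mathbb Z\cap[0,1],\qquad\beta_i=2^{I-i}\alpha.$$
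Let $g_{0,u}=0$. For $1\le j\le J$, let $g_{j,u}$ be given by Lemma 4.1 with parameters $w,p_j,b_j,\eta_j$. Define
$$\Delta_{j,u}=g_{j,u}-g_{j-1,u},\qquad\widetilde\Delta_{j,u}=\begin{cases}\Delta_{j,u}&\text{if }b_j\le\sqrt\alpha,\\(1-\mathbb 1_u)\Delta_{j,u}&\text{otherwise.}\end{cases}$$

The following procedure maintains a threshold $u_i(x)$ for each arm. Each stage halves an upper bound on the mass below this threshold.

**Procedure Estimate$(A,n)$.** Set $u_0(x)=\max V$ for $x\in A$. For stages $i=0,\dots,I$:

1. Order $A$ by nonincreasing $u_i(x)$.
2. For $j=1,\dots,J$, apply Lemma 4.2 with $m_j=\lceil2(nb_j^2)^{1/d}J^{1/\nu}\rceil$ to obtain $S_j$ and $a_{j,s}$. Play each $s\in S_j$ for $r_j=\lceil J^2L/b_j^2\rceil$ rounds, and let $\widehat\rho_{j,s}$ be the empirical distribution of these outputs.
3. For $x\in A$ and $u\in V$ with $u\le u_i(x)$, put
$$\widehat G_i(x,u)=\sum_{j=1}^J\sum_{s\in S_j}a_{j,s}(x)\,\widehat\rho_{j,s}(\widetilde\Delta_{j,u}).$$
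4. If $i<I$, update each arm as follows, where we suppress the argument $x$:
$$u_{i+1}=\max\Big(\{0\}\cup\big\{u\in V:u+\varepsilon\le u_i,\ \widehat G_i(u+\varepsilon)-\widehat G_i(u)\le\tfrac32\beta_i\varepsilon\big\}\Big). \tag{5}$$

For each arm, return
$$\widehat{\mathrm{CVaR}}=\max_{u\in V,\ u\le u_I}\{u-\widehat G_I(u)/\alpha\}. \tag{6}$$

**Proposition 4.3.** Let $A$ be finite and $2\le n\le T/H$. Estimate$(A,n)$ uses at most $Hn/2$ rounds. With probability at least $1-\delta/T$, all $x\in A$ satisfy
$$|\widehat{\mathrm{CVaR}}(x)-\mathrm{CVaR}_\alpha(\rho(x))|\le e(n):=C_0\Lambda^2\omega(n).$$

**Algorithm 1 (CVPKE-ML).**

1. Choose a finite $A\subset\mathcal X$ such that $\phi_k(A)$ is a $T^{-\nu/d}$-net of the compact set $\phi_k(\mathcal X)$.
2. For $n=2,4,8,\dots$ with $n\le T/H$, run Estimate$(A,n)$. Then delete from $A$ the arms whose estimates are more than $2e(n)$ below the largest estimate.
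3. Play any surviving arm in the remaining rounds.

**Theorem 4.4.** For every $l$, $\alpha\in(0,1]$ and environment, Algorithm 1 satisfies, with probability at least $1-\delta$,
$$R(T)\le C\Lambda^2\,T\,\omega(T/H)\le C\Lambda^2H^\theta\,T\,\omega(T).$$

**Remark 4.5.** No density assumption is made, and $\psi_u$ need not belong to $\mathcal H_l$. The functions $g_{j,u}$ solve convex feasibility problems that do not involve the data. We make no claim about running time.

## 5. Lower Bounds for Arbitrary Output Kernels

Let $B_0=2\|1\|_k$, where 1 is the constant function. We use the disjoint-cube scheme of Scarlett et al. (2017) and Takemori (2022). The new step is to turn any measure feasible in (2) into a family of distributions with a common α-quantile. CVaR is affine on such a family.

**Theorem 5.1.** For every $l$, $\alpha\in(0,1)$, $B\ge B_0$ and $T\ge2$,
$$R^*(T)\ge c(1-\alpha)\,T\omega(T).$$

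Together with Theorem 4.4, this gives our main result.

**Corollary 5.2.** For every $\mathcal Y$, $l$, $\alpha\le1/2$, $B\ge B_0$ and $T\ge2$,
$$c\,T\omega(T)\le R^*(T)\le C\,T\omega(T)\log^5T,$$
where $c$ and $C$ depend only on $d$ and $k$.

## 6. Explicit Rates and a Phase Transition

In this section, constants may also depend on $l$. Let
$$N=T\alpha^{1+d/\nu}B^{-d/\nu},\qquad U=\sup_{u\in[0,1]}\|\psi_u\|_l,$$
with $U=\infty$ if some $\psi_u\notin\mathcal H_l$. Takemori's Assumption 3.1 implies $U<\infty$.

**Theorem 6.1.** Let $\alpha\le1/2$ and $B\ge B_0$.

(i) If $U<\infty$, then, uniformly in α and $B$,
$$R^*(T)=\widetilde\Theta\Big(\min\Big\{T,\ B^{\frac d{2\nu+d}}(T/\alpha)^{\frac{\nu+d}{2\nu+d}}\Big\}\Big).$$

(ii) If $l$ is Matérn-τ on $\mathcal Y=[0,1]$, then, uniformly in α and $B$,
$$R^*(T)=\widetilde\Theta\Big(T\min\big\{1,\ N^{-\nu/\max(2\nu+d,\ d\tau)}\big\}\Big).$$

(iii) If $l(y,y')=\exp(-(y-y')^2/a^2)$ on $[0,1]$, then, for fixed α and $B$,
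$$R^*(T)=\Theta(T\log\log T/\log T).$$

(iv) For fixed α and $B$, we have $R^*(T)=o(T)$ if and only if $l$ is characteristic, that is, $\mu_l$ is injective on probability measures.

Here $\widetilde\Theta$ hides only the factor $\log^5T$ in the upper bound.

**Remark 6.2.** Up to logarithms, part (i) improves Takemori's bound by the factor $\alpha^{\nu/(2\nu+d)}$ and shows that no further improvement is possible. In part (ii), the hinge functions leave $\mathcal H_l$ at τ = 1, but the rate changes only at $\tau=1+2\nu/d$. In part (iii), the bounds match up to constants.

## 7. Arbitrary Input Kernels with Finitely Many Arms

Now let $\mathcal X$ be finite, let $k$ be any kernel with $k(x,x)\le1$, and assume $U<\infty$. For λ > 0, the maximum information gain $\gamma_T$ is the maximum of $\frac12\log\det(\mathrm{Id}+\lambda^{-1}K)$ over Gram matrices $K$ of $T$ arms, with repetitions allowed. Put
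$$L'=\log(4|\mathcal X|T^2/\delta),\qquad\kappa=BU\sqrt\lambda/\alpha+\sqrt{L'/\alpha}.$$

**Algorithm 2.** Initially, all pairs $(x,u)\in\mathcal X\times\{0,1/T,\dots,1\}$ are active. For $\varepsilon=1/\alpha,\,1/(2\alpha),\,1/(4\alpha),\dots$, run the following phase, stopping after round $T$.

1. Set $r=\lceil500\kappa^2(1+\varepsilon)/\varepsilon^2\rceil$. Order the arms that occur in active pairs by nonincreasing largest active threshold.
2. Select the first arm. For each later arm $x$, minimize
$$(r/\lambda)\Big\|\phi_k(x)-\sum_sa_s\phi_k(s)\Big\|_k^2+\sum_sa_s^2$$
over weights on previously selected arms. If the minimum exceeds 1, select $x$. Otherwise, let $a_s(x)$ be the minimizer. A selected arm puts weight 1 on itself and 0 elsewhere.
3. Play each selected arm $s$ for $r$ consecutive rounds, obtaining an empirical distribution $\widehat\rho_s$.
4. Score each active pair by $u-\alpha^{-1}\sum_sa_s(x)\widehat\rho_s(\psi_u)$. Deactivate the pairs scoring more than ε/4 below the best.

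**Theorem 7.1.** For every λ > 0, Algorithm 2 satisfies, with probability at least $1-\delta$,
$$R(T)\le C\Big(\frac{BU\sqrt\lambda}\alpha+\sqrt{\frac{L'}\alpha}\Big)\sqrt{T(1+\gamma_T)},$$
where $C$ is an absolute constant.

**Remark 7.2.** In Takemori (2022, Theorem 7.2), the factor $U/\alpha$ multiplies both terms, $\mathcal Y$ is finite, and λ ≥ 1. Here we may take $\lambda=\alpha/(BU)^2$, which gives $O(\sqrt{L'T(1+\gamma_T)/\alpha})$ with $\gamma_T$ evaluated at this λ.

## 8. Conclusion

For Matérn input kernels, a single modulus determines the minimax CVaR regret of the PKE model for all output kernels, up to logarithmic factors. It gives the optimal dependence on the risk level and shows when a smooth output kernel makes the problem harder. The exact logarithmic factors, and a matching characterization for other input kernels, remain open.

# Appendix

We collect basic properties of the modulus in §A and prove the results of the paper in §B.

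We use Bernstein's inequality in the following form. Consider a sum of independent centered variables, each bounded by $M$ in absolute value, with total variance at most $v$. With probability at least $1-2e^{-L}$, its absolute value is at most $\sqrt{2vL}+ML$.

## A. Properties of the Modulus

**Lemma A.1.**

(a) The function ω is nonincreasing and at most 1. For $s\ge1$, we have $\omega(n/s)\le s^\theta\omega(n)$.

(b) If $p\le\min(b,\eta)$, then $W(p,b,\eta)\ge p/2$. Consequently, for $n\ge1$,
$$\omega(n)\ge\frac{p(n^{-1/2})}{2\alpha}=\tfrac12\min\{1,(\alpha n)^{-1/2}\}\ge\tfrac12n^{-1/2}.$$

(c) Restricting $u$ to $\mathcal Y$ does not change $W$.

*Proof.* (a) The function $W$ is nondecreasing in each argument, positively homogeneous in $(p,b,\eta)$, and at most $p$. This gives the first two claims. Given $b$, put $b'=s^{-\theta}b$. Then $p(b')\ge s^{-\theta}p(b)$. Since $(1-2\theta)\nu/d=\theta$, also
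$$(nb'^2)^{-\nu/d}=s^{-\theta}(nb^2/s)^{-\nu/d}.$$
Homogeneity gives $\omega(n)\ge s^{-\theta}\omega(n/s)$.

(b) Take $\sigma=\frac p2(\delta_0-\delta_1)$ and $u=1$. For the consequence, take $b=n^{-1/2}$ in (3) and use $B\ge1$.

(c) Let $u\notin\mathcal Y$ have neighbors $u^-<u<u^+$ in $\mathcal Y$. On $\mathcal Y$, the function $\psi_u$ is a convex combination of $\psi_{u^-}$ and $\psi_{u^+}$, and $\mathbb 1_{u^\pm}\le\mathbb 1_u$. ∎

## B. Proofs

### B.1. Proofs of Lemmas 4.1 and 4.2

*Proof of Lemma 4.1.* Continuity of $l$ gives $\mathcal H_l\subset C(\mathcal Y)$. Define a seminorm on $C(\mathcal Y)$ by
$$\mathcal K(g)=\inf\big\{pz_1+bz_2+\eta\|f\|_l:\ f\in\mathcal H_l,\ z_0\in\mathbb R,\ z_1,z_2\ge0,\ |g-f-z_0|\le z_1\mathbb 1_u+z_2\big\}.$$
By the Hahn–Banach theorem, there is a linear functional σ with $|\sigma(g)|\le\mathcal K(g)$ for all $g$ and $\sigma(\psi_u)=\mathcal K(\psi_u)$. We check (2).

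- Since $\mathcal K(g)\le b\|g\|_\infty$, the functional σ is a signed measure with $|\sigma|(\mathcal Y)\le b$.
- Since $\mathcal K(1)=0$, its total mass is zero.
- Since $\mathcal K(f)\le\eta\|f\|_l$, we have $\|\sigma\|_l\le\eta$.
- If $g$ vanishes outside the relatively open set $\{y<u\}$, then $\mathcal K(g)\le p\|g\|_\infty$. Hence $|\sigma|(\mathbb 1_u)\le p$.

Thus $\mathcal K(\psi_u)\le W(p,b,\eta)<w$, and any decomposition of cost less than $w$ satisfies (4). ∎

*Proof of Lemma 4.2.* Partition $\mathcal X$ into $m^d$ cubes of side $1/m$, and treat each cube that meets $A$ separately. Let $s_0$ be its first arm, and put $r=\lfloor\nu\rfloor+2$. Let $z(x)\in[-1,1]^D$ list the monomials of degrees $1,\dots,r-1$ in $m(x-s_0)$. The dimension $D$ depends only on $d$ and ν, and $z(s_0)=0$.

*Selection.* Select $s_0$ and scan the other arms of the cube in order. Let $K$ be the convex hull of the centered Euclidean ball of radius $m^{-\nu}$ and the points $\pm z(s)$ for the arms selected so far. Select $x$ if $z(x)\notin2K$.

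In that case, the new hull contains $\frac23z(x)+\frac13K$. Every point of this set has $K$-gauge greater than $\frac43-\frac13=1$, so the set is disjoint from $K$. Each such selection therefore multiplies the volume by at least $1+3^{-D}$. The volume starts at $cm^{-\nu D}$ and never exceeds $2^D$. Hence at most $C\log m$ arms are selected in the cube.

*Weights.* A selected arm puts weight 1 on itself. For any other arm, $z(x)\in2K$ gives
$$z(x)=\sum_{s\ne s_0}a_sz(s)+\zeta,\qquad\sum_{s\ne s_0}|a_s|\le2,\qquad|\zeta|\le2m^{-\nu},$$
using only earlier arms. Put $a_{s_0}=1-\sum_{s\ne s_0}a_s$. Then the weights sum to 1, and their absolute values sum to at most 5.

*Error.* Let $\|g\|_k\le1$, and extend $g$ to $\mathbb R^d$ with Sobolev norm at most $C$. By Cauchy–Schwarz, its Fourier transform satisfies
$$\int|\hat g|\le C,\qquad\int_{|\xi|>m}|\hat g|\le Cm^{-\nu},\qquad\int_{|\xi|\le m}|\xi|^r|\hat g|\le Cm^{r-\nu}.$$
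Discard the frequencies above $m$, and expand the remaining function at $s_0$ to degree $r-1$. The last two bounds give
$$|g(x)-v_0-\langle v,z(x)\rangle|\le Cm^{-\nu}$$
on the cube, for some $v_0\in\mathbb R$ and $v\in\mathbb R^D$. By the first bound, derivatives of order $j$ of the low-frequency part are at most $Cm^j$, so $|v|\le C$. Therefore $|g(x)-\sum_sa_sg(s)|\le Cm^{-\nu}$. Taking the supremum over $g$ completes the proof. ∎

### B.2. Proof of Proposition 4.3

We first analyze (5) and (6) deterministically, for any ε > 0 and any functions $\widehat G_i$. Call stage $i$ *accurate for $P$* if
$$|\widehat G_i(u)-P(\psi_u)|\le\beta_i\varepsilon/4\qquad\text{for all }u\in V\text{ with }u\le u_i.$$

**Lemma B.1.** If all stages before $i$ are accurate for $P$, then $P(y<u_i)\le4\beta_i$. If all stages are accurate for $P$, then (6) is within Λε of $\mathrm{CVaR}_\alpha(P)$.

*Proof.* The first claim holds for $i=0$ because $\beta_0\ge1$. It also holds whenever the threshold is zero. If $u_{i+1}>0$, accuracy and (5) give
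$$\varepsilon P(y<u_{i+1})\le P(\psi_{u_{i+1}+\varepsilon})-P(\psi_{u_{i+1}})\le2\beta_i\varepsilon=4\beta_{i+1}\varepsilon.$$

For the second claim, let $q=\max\{u\in[0,1]:P(y<u)\le\alpha\}$, which maximizes $u-P(\psi_u)/\alpha$. Let $\bar q$ be $q$ rounded down to $V$. We show by induction that $u_i\ge\bar q-i\varepsilon$. This is clear for $i=0$.

For the inductive step, put $u=\bar q-(i+1)\varepsilon$. There is nothing to prove if $u<0$. Otherwise $u+\varepsilon\le\min(u_i,q)$, so
$$\widehat G_i(u+\varepsilon)-\widehat G_i(u)\le\alpha\varepsilon+\beta_i\varepsilon/2\le\tfrac32\beta_i\varepsilon.$$
Hence $u_{i+1}\ge u$.

The point $\min(u_I,\bar q)$ is therefore admissible in (6) and lies at most $(I+1)\varepsilon$ below $q$. The true maximand has slope at most 1. Since $\beta_I=\alpha$, it is estimated within ε/4 at every admissible point. The error of (6) is thus at most $(I+5/4)\varepsilon\le\Lambda\varepsilon$. ∎

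*Proof of Proposition 4.3.*

*Number of rounds.* We have $b_0\le n^{-1/2}\le b_1$, so $nb_j^2\ge1$ for $j\ge1$. Hence $|S_j|\le Cnb_j^2J^{1+d/\nu}$. One stage uses
$$\sum_jr_j|S_j|\le CnLJ^{4+d/\nu}$$
rounds. For large $C_1$, all stages together use at most $Hn/2$ rounds, whatever the observations.

*Size of the increments.* Lemma A.1(b) gives $w\ge p_0$. Since $0\le\psi_u\le\mathbb 1_u$, the function $g_{0,u}=0$ also satisfies (4), with parameters $p_0,b_0,\eta_0$. Moreover, $p_{j-1}\ge p_j/2$, $b_{j-1}=b_j/2$ and $\eta_{j-1}\ge\eta_j$. Therefore
$$|\Delta_{j,u}|\le3w(\mathbb 1_u/p_j+1/b_j),\qquad\Delta_{j,u}=f+\text{const}\ \text{ with }\|f\|_l\le2w/\eta_j. \tag{7}$$

*The good event.* By Lemma A.1(b), $|V|\le1+1/\varepsilon\le2T$. The procedure thus computes at most $2T^2$ sample means $\widehat\rho_{j,s}(\widetilde\Delta_{j,u})$. Apply Bernstein's inequality to each with its true variance, conditionally on the history before its stage. All these inequalities hold with probability at least $1-4T^2e^{-L}=1-\delta/T$.

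On this event, we prove by induction that every stage is accurate for every $\rho(x)$, $x\in A$. Suppose the stages before $i$ are accurate. Fix $x\in A$ and $u\in V$ with $u\le u_i(x)$. If $a_{j,s}(x)\ne0$, the ordering gives $u\le u_i(s)$. By Lemma B.1, for all such $s$ and for $s=x$,
$$\rho(s)(\mathbb 1_u)\le4\beta_i. \tag{8}$$

Put $\bar w=w\beta_i/\alpha\ge w$, and drop $u$ and $x$ from the notation for increments and weights. Then
$$\begin{aligned}\rho(x)(\psi_u)-\widehat G_i(x,u)={}&\rho(x)(\psi_u-g_J)+\sum_j\Big(\rho(x)-\sum_sa_{j,s}\rho(s)\Big)(\Delta_j)\\&+\sum_{j,s}a_{j,s}\,\rho(s)(\Delta_j-\widetilde\Delta_j)+\sum_{j,s}a_{j,s}\,(\rho(s)-\widehat\rho_{j,s})(\widetilde\Delta_j).\end{aligned}$$
We bound the four terms in absolute value.

*First term.* Since $b_J=1$ and $p_J=\alpha$, inequalities (4) and (8) give the bound $5\bar w$.

*Second term.* The weights sum to 1, so the constant in (7) cancels. By (1) and Lemma 4.2, level $j$ contributes at most $CBm_j^{-\nu}\cdot2w/\eta_j\le Cw/J$. The total is at most $C\bar w$.

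*Third term.* Only levels with $b_j>\sqrt\alpha$ contribute, and there are at most Λ of them. For these levels, $p_j=\alpha\le b_j$, so $|\Delta_j-\widetilde\Delta_j|\le(6w/\alpha)\mathbb 1_u$. By (8), the total is at most $120\Lambda\bar w$.

*Fourth term.* For every $s$ with nonzero weight, we have
$$\|\widetilde\Delta_j\|_\infty\le\frac{6w}{b_j^2},\qquad\rho(s)(\widetilde\Delta_j^2)\le\frac{90w^2\beta_i}{\alpha b_j^2}.$$
If $b_j\le\sqrt\alpha$, these follow from (7), (8) and $p_j=b_j\sqrt\alpha\ge b_j^2$. Otherwise, they follow from $|\widetilde\Delta_j|\le3w/b_j$. Since $r_j\ge J^2L/b_j^2$, each sample mean has error at most
$$\sqrt{180\beta_i/\alpha}\;w/J+12w/J^2\le26\bar w/J.$$
The total is at most $130\bar w$.

The four terms sum to at most $C\Lambda\bar w=2C\Lambda\omega(n)\beta_i$, where $C$ does not depend on $C_0$. For $C_0\ge8C$, this is at most $\beta_i\varepsilon/4$. The induction is complete, and Lemma B.1 gives the error bound $\Lambda\varepsilon=e(n)$. ∎

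### B.3. Proof of Theorem 4.4

The next lemma bounds the cost of restricting the arms to a net.

**Lemma B.2.** If probability measures $P,Q$ satisfy $\|P-Q\|_l\le BT^{-\nu/d}$, then their CVaRs differ by at most $64\Lambda\omega(T)$.

*Proof.* Run (5) and (6) with $\varepsilon=32\omega(T)$ and $\widehat G_i(u)=P(\psi_u)$. Every stage is accurate for $P$.

Suppose the stages before $i$ are accurate for $Q$. By Lemma B.1, both measures have mass at most $4\beta_i$ below $u_i$. For $u\le u_i$, the measures $\pm\frac\alpha{8\beta_i}(P-Q)$ then satisfy (2) with parameters $(\alpha,1,BT^{-\nu/d})$. Taking $b=1$ in (3) gives
$$|P(\psi_u)-Q(\psi_u)|\le8\beta_i\omega(T)=\beta_i\varepsilon/4.$$
Thus every stage is also accurate for $Q$. By Lemma B.1, both CVaRs are within Λε of the same number. ∎

*Proof of Theorem 4.4.* Put $\bar n=T/H$. If $\bar n<2$, then $\omega(\bar n)\ge\omega(2)>1/3$, and $R(T)\le T$ suffices.

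Otherwise, let $n_*$ be the last budget, so that $\bar n/2<n_*\le\bar n$. The phases use at most $Hn_*\le T$ rounds in total. With probability at least $1-\delta$, Proposition 4.3 holds in all phases. On this event, a best arm of the initial net is never deleted, and every arm surviving phase $n$ is within $4e(n)$ of it. With Lemma B.2, we obtain
$$R(T)\le H+\sum_{n=2,4,\dots,n_*/2}4Hn\,e(n)+4T\,e(n_*)+64\Lambda T\omega(T).$$

Lemma A.1 and θ ≤ 1/2 give
$$\omega(n)\le(\bar n/n)^{1/2}\omega(\bar n),\qquad\omega(T)\le\omega(\bar n),\qquad H\le2T\omega(\bar n).$$
Summing the geometric series yields $R(T)\le C\Lambda^2T\omega(\bar n)$. The second inequality of the theorem is Lemma A.1(a). ∎

### B.4. Proofs of Theorem 5.1 and Corollary 5.2

*Proof of Theorem 5.1.* By Lemma A.1(c), there are $b\in(0,1]$, $u\in\mathcal Y$ and σ satisfying (2) with $p=p(b)$ and $\eta=B(Tb^2)^{-\nu/d}$, such that $\sigma(\psi_u)\ge\alpha\omega(T)/2$.

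*Distributions.* For $0\le s\le1/4$, define
$$\pi=\frac{1-\alpha}2\Big(\frac\alpha p\mathbb 1_u+\frac1b(1-\mathbb 1_u)\Big)|\sigma|,\qquad P_s=\pi+(1-\pi(\mathcal Y))\delta_u-s(1-\alpha)\sigma.$$
Since $\pi(\mathcal Y)\le1/2$, the measure $P_0$ is a probability measure. The density $\zeta=(1-\alpha)\,d\sigma/dP_0$ satisfies $|\zeta|\le2p/\alpha\le2$ below $u$, and $|\zeta|\le2b\le2$ elsewhere. Hence $P_s=(1-s\zeta)P_0$ is a probability measure with $P_s\le\frac32P_0$.

It follows that $P_s(y<u)\le\alpha$ and $P_s(y>u)\le1-\alpha$. So $u$ attains the maximum defining CVaR for every $s$, and
$$\mathrm{CVaR}_\alpha(P_s)-\mathrm{CVaR}_\alpha(P_0)=s(1-\alpha)\sigma(\psi_u)/\alpha\ge s(1-\alpha)\omega(T)/2. \tag{9}$$
Using $-\log(1-z)\le z+z^2$ for $|z|\le1/2$, and $P_0(\zeta)=0$, we also get
$$\mathrm{KL}(P_0\|P_s)\le s^2P_0(\zeta^2)\le s^2(2p^2/\alpha+2b^2)\le4s^2b^2. \tag{10}$$

*Environments.* Put $M=\max(1,Tb^2)$ and $m=\lceil(4M)^{1/d}\rceil$, and divide $\mathcal X$ into $m^d$ equal cubes. Rescaling a fixed smooth bump gives functions $h_i:\mathcal X\to[0,1]$ with maximum 1, supported in the interior of cube $i$. Sobolev scaling gives $\|h_i\|_k\le Cm^\nu\le C_2M^{\nu/d}$.

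Let $s_0=\min\{1/4,1/(2C_2)\}$ and $\rho_i(x)=P_{s_0h_i(x)}$. The operator
$$\Theta_ig=\langle g,1\rangle_k\,\mu_l(P_0)-s_0(1-\alpha)\langle g,h_i\rangle_k\,\mu_l(\sigma)$$
satisfies $\Theta_i\circ\phi_k=\mu_l\circ\rho_i$. Since $\|\sigma\|_l\le\min(1,\eta)\le BM^{-\nu/d}$, its norm is at most $B_0/2+B/2\le B$. Thus each $\rho_i$ is an environment.

*Change of measure.* Fix an algorithm. Let $\mathbf P_i$ be the law of its history under $\rho_i$, and let $\mathbf P_0$ be the law when all arms have distribution $P_0$. Let $T_i$ count the plays in the interior of cube $i$. Some $i$ satisfies $\mathbf E_0[T_i]\le T/(4M)$. The chain rule for KL divergence and (10) give
$$\mathrm{KL}(\mathbf P_0\|\mathbf P_i)\le4s_0^2b^2\,\mathbf E_0[T_i]\le1/16.$$
By Pinsker's inequality, $\mathbf E_i[T_i]\le T/4+T/\sqrt{32}\le T/2$. Every other play has distribution $P_0$, whereas some arm has distribution $P_{s_0}$. By (9), the expected regret under $\rho_i$ is at least $s_0(1-\alpha)T\omega(T)/4$. ∎

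*Proof of Corollary 5.2.* The lower bound is Theorem 5.1. If $\alpha<1/T$, Lemma A.1(b) gives $\omega(T)\ge1/2$, and the upper bound is trivial.

Otherwise, apply Theorem 4.4 with $\delta=1/T$. Then $\Lambda\le C\log T$, and
$$H^\theta\le C(\log T)^{(6\nu+d)/(2\nu+d)}\le C\log^3T.$$
The failure event adds at most $1\le2T\omega(T)$ to the expected regret. ∎

### B.5. Proof of Theorem 6.1

**Parts (i) and (ii).** By Corollary 5.2, it suffices to determine ω(T) up to constants. Put $\tau_*=1+2\nu/d$, so that $\theta=\nu/(d\tau_*)$. Note that $TN^{-\theta}$ is the second term of the minimum in (i). Writing $b=z\sqrt\alpha$ in (3), we have
$$p=\alpha\min(1,z),\qquad\eta=\alpha N^{-\nu/d}z^{-2\nu/d}. \tag{11}$$

*Upper bounds.* Suppose that, for some $\tau'\ge\tau_*$,
$$W(p,b,\eta)\le Cp\,(\eta/p)^{1/\tau'}. \tag{12}$$
For $z\le1$, equation (11) gives $W/\alpha\le CN^{-\nu/(d\tau')}z^{1-\tau_*/\tau'}$. For $z>1$, it gives $W/\alpha\le CN^{-\nu/(d\tau')}$. Together with ω ≤ 1, this yields
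$$\omega(T)\le C\min\{1,N^{-\nu/(d\tau')}\}.$$

In (i), we have $W\le\min(p,U\eta)$, which implies (12) with $\tau'=\tau_*$.

In (ii), take $\tau'=\max(\tau,\tau_*)>1$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 0 on $(-\infty,1]$ and 1 on $[2,\infty)$. For $h\in\{1,\frac12,\frac14,\dots\}$, let
$$f_h(y)=(u-y)\,\chi((u-y)/h).$$
On $[0,1]$, we have $f_1=0$ and $|\psi_u-f_h|\le2h\mathbb 1_u$. Moreover,
$$(f_h-f_{2h})(y)=h\,\varphi((u-y)/h),\qquad\varphi(v)=v\,(\chi(v)-\chi(v/2)),$$
and φ is smooth with compact support. The $H^{\tau'+1/2}(\mathbb R)$ norm of this difference is at most $Ch^{1-\tau'}$. Summing over dyadic scales gives $\|f_h\|_l\le Ch^{1-\tau'}$. Hence
$$W(p,b,\eta)\le2ph+C\eta h^{1-\tau'}.$$
If $\eta\le p$, choosing $h$ within a factor 2 of $(\eta/p)^{1/\tau'}$ proves (12). If $\eta>p$, then (12) follows from $W\le p$.

*Lower bounds.* For any $l$, take $z=\min(1,N^{-\theta})$. Then $p\le\min(b,\eta)$ by (11), and Lemma A.1(b) gives $\omega(T)\ge\frac12\min(1,N^{-\theta})$. This proves (i), and (ii) for $\tau\le\tau_*$.

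For $\tau>\tau_*$, take $z=1$, a fixed integer $m>\tau$, and $h\le1/m$. Let $u=h$ and
$$\sigma=\alpha2^{-m}\sum_{i=0}^m(-1)^i\binom mi\delta_{ih}.$$
This measure has mass zero and total variation $\alpha=p\le b$, and $\sigma(\psi_h)=\alpha2^{-m}h$. The Matérn spectral density is at most $C|\xi|^{-2\tau-1}$, so
$$\|\sigma\|_l^2\le C\alpha^2\int_{\mathbb R}|\sin(h\xi/2)|^{2m}|\xi|^{-2\tau-1}\,d\xi\le C\alpha^2h^{2\tau}.$$
Thus (2) holds for $h=c\min\{1,N^{-\nu/(d\tau)}\}$, which proves (ii).

**Part (iii).** Constants may now depend on α and $B$. We show that $\omega(n)=\Theta(\log\log n/\log n)$. Theorem 5.1 and the first inequality of Theorem 4.4, with $\delta=1/T$, then give the claim, because $H$ is polylogarithmic in $T$.

*Upper bound.* The functions $\psi_u(y)e^{y^2/a^2}$ are uniformly bounded and Lipschitz on $[0,1]$. By Jackson's theorem (DeVore & Lorentz, 1993), each is within $C/m$ of a polynomial $Q$ of degree $m\ge2$. Since $Q$ is bounded on $[0,1]$, expanding it in shifted Chebyshev polynomials shows that its monomial coefficients are at most $C^m$.

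We have $l(y,y')=\sum_ie_i(y)e_i(y')$, where
$$e_i(y)=\sqrt{(2/a^2)^i/i!}\;y^ie^{-y^2/a^2}.$$
Hence $\|e_i\|_l\le1$, and $\|Qe^{-y^2/a^2}\|_l\le e^{Cm\log m}$. It follows that
$$W(p,b,\eta)\le\min\{b,\ C/m+\eta e^{Cm\log m}\}.$$
For $b\le n^{-1/4}$, use the first bound. Otherwise $\eta\le Bn^{-\nu/(2d)}$, and we use the second with $m=\lfloor c\log n/\log\log n\rfloor$ for a small $c$.

*Lower bound.* The uniform distance on $[0,1]$ from $|y-1/2|$, and hence from $\psi_{1/2}$, to the polynomials of degree less than $m$ is at least $c/m$ (Bernstein, 1914). By the Hahn–Banach theorem, some σ of total variation α annihilates these polynomials and satisfies $\sigma(\psi_{1/2})\ge c\alpha/m$.

If $\|f\|_l\le1$, the reproducing property gives
$$|f^{(m)}(y)|^2\le\partial_y^m\partial_{y'}^ml(y,y')\big|_{y'=y}=\frac{(2m)!}{m!\,a^{2m}}\le(2/a)^{2m}m!.$$
By Taylor's theorem, $\|\sigma\|_l\le(2/a)^m/\sqrt{m!}$. This is at most $Bn^{-\nu/d}$ for $m=\lceil C\log n/\log\log n\rceil$ and large $n$. Taking $b=1$ in (3) gives $\omega(n)\ge c/m$.

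**Part (iv).** By Theorems 4.4 and 5.1, $R^*(T)=o(T)$ if and only if $\omega(n)\to0$. The kernel is characteristic if and only if no nonzero σ has both $\sigma(\mathcal Y)=0$ and $\|\sigma\|_l=0$.

Suppose such a σ exists. Then $\sigma(\psi_u)=\int_0^u\sigma(y<v)\,dv$ is nonzero for some $u$. A fixed multiple of σ is feasible in (3) with $b=1$ for every $n$. Hence ω is bounded away from zero.

Conversely, suppose $l$ is characteristic, and let $(b_n,u_n,\sigma_n)$ be feasible for ω(n). Then
$$\|\sigma_n\|_l\le\min\{b_n,\ B(nb_n^2)^{-\nu/d}\}\to0.$$
Every weak-* limit point of $(\sigma_n)$ annihilates both $\mathcal H_l$ and the constants, so it is zero. Since $|\sigma_n|(\mathcal Y)\le1$, it follows that $\sigma_n\to0$ weak-*. The family $\{\psi_u\}$ is compact in $C(\mathcal Y)$, so $\sigma_n(\psi_{u_n})\to0$. Thus $\omega(n)\to0$. ∎

### B.6. Proof of Theorem 7.1

Let $\Phi(x,u)=u-\rho(x)(\psi_u)/\alpha$, and let $\Phi^*\in[0,1]$ be its maximum over the initial pairs. Rounding an optimal threshold down shows that $\Phi^*\ge\max_x\mathrm{CVaR}_\alpha(\rho(x))-1/T$.

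*Invariant.* We claim that, at the start of phase ε, a maximizer of Φ is active and all active pairs have $\Phi\ge\Phi^*-\varepsilon$. This holds initially because $\Phi\ge1-1/\alpha$.

Assume the claim for phase ε. Every active pair then satisfies $\rho(x)(\psi_u)\le\alpha(1+\varepsilon)$. If $(x,u)$ is active and $a_s(x)\ne0$, the ordering provides an active pair $(s,u')$ with $u'\ge u$. Hence
$$\rho(s)(\psi_u^2)\le\rho(s)(\psi_{u'})\le\alpha(1+\varepsilon).$$
By construction, $\sum_sa_s(x)^2\le1$ and $\|\phi_k(x)-\sum_sa_s(x)\phi_k(s)\|_k\le\sqrt{\lambda/r}$. By (1) and Bernstein's inequality, with conditional probability at least $1-2e^{-L'}$,
$$\Big|\rho(x)(\psi_u)-\sum_sa_s(x)\widehat\rho_s(\psi_u)\Big|\le BU\sqrt{\frac\lambda r}+\sqrt{\frac{2\alpha(1+\varepsilon)L'}r}+\frac{L'}r\le\frac{\alpha\varepsilon}8.$$
The last step uses $BU\sqrt\lambda\le\alpha\kappa$ and $L'\le\alpha\kappa^2$.

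Each score is thus within ε/8 of Φ, which proves the claim for phase ε/2. There are at most $T$ phases and $2T|\mathcal X|$ pairs, so the total failure probability is at most δ.

*Length of a phase.* Suppose $D$ selected arms receive all their $r$ plays within the horizon, and let $K_D$ be their Gram matrix. By the Schur complement formula, adding an arm multiplies $\det(\mathrm{Id}+(r/\lambda)K)$ by one plus the minimum in step 2. Therefore
$$2^{D-1}\le\det(\mathrm{Id}+(r/\lambda)K_D)\le e^{2\gamma_T}.$$
The second inequality holds because this determinant equals $\det(\mathrm{Id}+\lambda^{-1}K)$ for the Gram matrix $K$ of the $rD\le T$ plays. So each phase, including an unfinished one, lasts at most $r(3\gamma_T+2)$ rounds.

*Regret.* Each play in phase ε costs at most $\min(1,\varepsilon)+1/T$. Since $\kappa^2/\varepsilon\ge1$, we have $r\le501\kappa^2(1+\varepsilon)/\varepsilon^2$. Apart from the terms $1/T$, the phase therefore costs at most $C\kappa^2(1+\gamma_T)/\varepsilon$.

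Sum this over phases with $\varepsilon\ge\varepsilon_*$, and charge $\varepsilon_*$ to each remaining round. This gives
$$R(T)\le1+C\kappa^2(1+\gamma_T)/\varepsilon_*+T\varepsilon_*.$$
The choice $\varepsilon_*=\kappa\sqrt{(1+\gamma_T)/T}$ proves the theorem. ∎
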